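\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tO}{\mathsf{O}}
\newcommand{\tree}[1]{\langle #1\rangle}
\newcommand{\edh}{\mathsf{edh}}
\newcommand{\rank}{\mathrm{rank}}

\title{Almost Sure Termination of a Single Probabilistic String Rewrite Rule Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We prove that almost sure termination, as well as its positive and strong
variants, is undecidable for probabilistic string rewrite systems with a
single rule. This holds over two letters, for a left-hand side that does not
overlap itself, and with only two outcomes if the probabilities are algebraic
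numbers, or three outcomes if they are rational. With one outcome, the question
is the classical open problem of one-rule termination. Our proof translates a
Turing machine into a rule that has linear expected derivation height if the
machine rejects, terminates almost surely but not in finite expected time if
the machine runs forever, and is not almost surely terminating if the machine
accepts.
\end{abstract}

\section{Introduction}

A probabilistic rewrite rule replaces its left-hand side by one of finitely
many \emph{outcomes}, drawn at random~\cite{BG05}. Termination then comes in
several strengths. One may ask that a normal form is reached with probability
one (\emph{almost sure termination}, AST), that it is reached in finite
expected time (\emph{positive} AST, or PAST), or that the expected time has a
bound independent of the strategy (\emph{strong} AST, or SAST). Avanzini,
Dal~Lago and Yamada~\cite{ADY} characterized SAST by interpretations, and
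automated the search for polynomial and matrix interpretations. They illustrate
these two techniques on systems that consist of a single \emph{string} rule:
\[
  \mathsf{s}\to\{p:\varepsilon,\ 1-p:\mathsf{ss}\}
  \qquad\text{and}\qquad
  \mathsf{aa}\to\{p:\mathsf{aaa},\ 1-p:\mathsf{aba}\}.
\]

How far can such automation go? For arbitrary systems all three properties are
undecidable, but this is inherited from ordinary rewriting and tells us nothing
about probabilities. For one string rule there is no such result to inherit.
Whether termination of an ordinary rule $\ell\to r$ is decidable is a
long-standing open problem~\cite{DJK91,Kfoury26}. It is thus conceivable that
systems like the two above can always be analyzed mechanically. Is that so?

In this paper we show that it is not, and that one biased coin is enough.
AST, PAST and SAST are undecidable for rules
\[
  \ell\to\{p:r,\ 1-p:e\}
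\]
over a two-letter alphabet, where $e$ is a fixed word of length two and $p$ is
an algebraic number, given by an explicit polynomial. With a third outcome, all
probabilities can be taken rational. The word $\ell$ does not overlap itself,
so the choice of redexes plays no role. Moreover, on either class of rules, no
decidable property lies between SAST and AST. The precise statements are
Theorem~\ref{t:main} and Corollary~\ref{c:main}. The number two cannot be
lowered without settling the classical problem.

The usual simulations of machines by rewriting are of little help here. With
one left-hand side, the context cannot influence which outcome is chosen. With
two outcomes, there is no room to give each instruction its own right-hand
side. Our construction rests on three ideas.
\begin{itemize}
\item The word $r$ contains many copies of $\ell$. Evaluating them turns $r$
  into a row of independent random blocks, and $\ell$ is itself a pattern of
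  such blocks.
\item The places where this pattern can reappear are described by additive
  equations between lengths. For well-chosen lengths, the solutions of these
  equations are the steps of a given machine.
\item Each step succeeds with the same tiny probability, so every simulation
  soon breaks down. The copies of $\ell$, however, form a branching process
  whose mean is determined by the generating function of the machine's runs.
  We tune this process to be critical exactly when the machine runs forever.
\end{itemize}
Section~\ref{s:additive} develops the second idea, with no reference to
probabilities. Section~\ref{s:rule} constructs the rule and gives an exact
termination criterion for it, and Section~\ref{s:main} combines the two.

\section{Related Work}

In ordinary rewriting, Dauchet~\cite{Dauchet92} proved termination undecidable
for a single \emph{term} rule, making essential use of symbols with several
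arguments. For strings, Matiyasevich and S\'enizergues~\cite{MS05} proved
undecidability with three rules, the smallest number for which we know a
published proof. The one-rule case is part of Problem~21 in~\cite{DJK91}, and a
recent account lists it as open~\cite{Kfoury26}. It is decidable for several
subclasses, such as grid rules~\cite{Geser02}. Our theorem is not a statement
about the ordinary system $\{\ell\to r,\ \ell\to e\}$, which always loops since
$r$ contains $\ell$.

Kaminski and Katoen~\cite{KK15} determined the degrees of unsolvability of AST
and PAST for a universal programming language. Closer in spirit to our result,
Kobayashi, Dal~Lago and Grellois~\cite{KDG20} showed that AST is undecidable for
order-two recursion schemes, a model that is not universal. On the other hand,
AST is decidable for stochastic context-free grammars~\cite{EY09}, and thus for
a rule whose left-hand side is one letter. The work on probabilistic rewriting
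that followed~\cite{ADY} has produced sufficient criteria for proving
AST~\cite{KG23,KG24} and for disproving AST and PAST~\cite{KNSG26}. We know of no
earlier undecidability result for a single probabilistic string rule, whatever
the number of outcomes.

Some of our tools are known. Lemma~\ref{l:strategy} is a diamond argument of
the kind studied by Faggian~\cite{Faggian19}, and a related result for linear
non-overlapping systems is in~\cite{KG24}. Theorem~\ref{t:criterion} adapts the
extinction criterion for Galton--Watson processes~\cite{Harris63}. Its negative
half resembles the method of~\cite{KNSG26}, which counts disjoint occurrences
of a looping term. Storing a whole program in one long word, and selecting
instructions by alignment, is an idea found in Neary's binary tag
systems~\cite{Neary15}. The fillers of Section~\ref{s:programming} are similar
to the history records of Bennett~\cite{Bennett73}.

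\section{Preliminaries}

\paragraph{Probabilistic String Rewriting.}
A \emph{rule} $\ell\to\{p_1:r_1,\dots,p_k:r_k\}$ consists of a nonempty word
$\ell$ and a distribution on distinct words $r_1,\dots,r_k$, its
\emph{outcomes}. It rewrites $u\ell v$ to $ur_iv$ with probability $p_i$. When
letters are read as unary function symbols, this is a one-rule system in the
sense of~\cite{ADY}. A word is \emph{terminal} if $\ell$ does not occur in it.

A \emph{strategy} selects an occurrence of $\ell$ in each nonterminal word,
possibly depending on the history. A start word $w$ and a strategy determine a
random number of steps $T\in\mathbb{N}\cup\{\infty\}$. The rule is \emph{AST} if
$\Prob(T=\infty)=0$ for all start words and strategies, and \emph{PAST} if
$\E(T)<\infty$ for all of them. The \emph{expected derivation height} $\edh(w)$
is the supremum of $\E(T)$ over all strategies, and the rule is \emph{SAST} if
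$\edh(w)<\infty$ for all $w$. These are the notions of~\cite{ADY}, where a
strategy appears as a sequence of multidistributions $\mu_0,\mu_1,\dots$ with
$|\mu_n|=\Prob(T\ge n)$. As input to an algorithm, an algebraic probability is
given by an integer polynomial and a rational interval in which it is the only
root.

A word is \emph{unbordered} if none of its nonempty proper prefixes is also a
suffix. Distinct occurrences of an unbordered word are disjoint.

\begin{lemma}\label{l:strategy}
If $\ell$ is unbordered, then for each start word the distribution of $T$ does
not depend on the strategy. In particular, PAST and SAST coincide.
\end{lemma}
\begin{proof}
We show by induction on $n$ that $\Prob(T=n)$ does not depend on the strategy.
This is clear if $n=0$ or the start word is terminal. If two strategies first
select the same occurrence, the claim follows from the one for $n-1$. Otherwise
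they select disjoint occurrences, each of which survives the rewriting of the
other. For $n=1$ both probabilities are then $0$. For $n\ge2$, the claim for
$n-1$ lets us assume that each strategy continues with the occurrence first
selected by the other. After two steps they have produced the same distribution
of words, and the claim for $n-2$ applies. \qed
\end{proof}

\paragraph{Forests.}
Our alphabet consists of the two brackets $\langle$ and $\rangle$. A
\emph{forest} is a well-bracketed word, and a \emph{tree} is a word $\tree{y}$
where $y$ is a forest. Every forest is in a unique way a concatenation of trees,
its \emph{components}. The \emph{children} of $\tree{y}$ are the components of
$y$.

\begin{lemma}\label{l:nest}
Let $\ell$ be a forest with at least two components. If, in an arbitrary word,
an occurrence of $\ell$ and an occurrence of a tree $\tree{y}$ share a letter,
then the tree lies within $\ell$, or $\ell$ lies within $y$.
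\end{lemma}
\begin{proof}
A nonempty proper suffix of a tree has an excess of closing brackets, so it is
not a prefix of $\ell$. Symmetrically, a nonempty proper prefix of a tree is not
a suffix of $\ell$. Hence one of the two occurrences contains the other. If
$\ell$ lies within the tree, it is a proper and balanced factor of it, so it is
neither a prefix nor a suffix. \qed
\end{proof}

\section{Additive Machines}\label{s:additive}

Our intermediate model has two stacks of numbers and no control state. Its only
instruction redistributes a sum.

\begin{definition}[Additive Machine]
An \emph{additive machine} $(\cA,\cB,\Delta)$ consists of two finite sets
$\cA,\cB$ of positive integers and a positive integer $\Delta$. A
\emph{configuration} $X\mid Y$ consists of stacks $X\in\cA^*$ and $Y\in\cB^*$,
whose tops are next to the bar. For $\alpha\in\cA$, $\beta\in\cB$ and $j\ge1$,
there are the following \emph{start}, \emph{left} and \emph{right moves}:
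\begin{align*}
X\mid Y&\ \to\ X\alpha\mid\beta Y
  &&\text{if }\Delta=\alpha+\beta,\\
Xx_j\cdots x_1\mid Y&\ \to\ X\alpha\mid\beta Y
  &&\text{if }\Delta+x_1+\dots+x_j=\alpha+\beta\text{ and }\alpha<x_j,\\
X\mid y_1\cdots y_jY&\ \to\ X\alpha\mid\beta Y
  &&\text{if }\Delta+y_1+\dots+y_j=\alpha+\beta\text{ and }\beta<y_j.
\end{align*}
A \emph{run} is a finite sequence of moves from the empty configuration. We
write $c_n$ for the number of runs of length $n$, and
$C(t)=\sum_{n\ge0}c_nt^n$.
\end{definition}

\subsection{Moves as Windows}\label{s:windows}

The point of this definition is that moves describe how a pattern can be placed
on truncated copies of one fixed word. Put
\[
  m=\max(\cA\cup\cB\cup\{\Delta\}),\qquad S=2m+3,\qquad L=S-\Delta .
\]
A position $i\in\{1,\dots,S\}$ has \emph{type} $\tA$ if $i-1\in\cA$, type $\tB$
if $S-i\in\cB$, and type $\tO$ otherwise. Positions of type $\tA$ lie to the
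left of the \emph{centre} $m+2$, and those of type $\tB$ to its right. Let
$R\in\{\tA,\tB,\tO\}^S$ be the word of types, $R^{(x)}$ its prefix of length
$x$, and $R_{(y)}$ its suffix of length $y$. The \emph{skeleton} of the
configuration $x_k\cdots x_1\mid y_1\cdots y_{k'}$ is the word
\[
  R^{(x_k)}\cdots R^{(x_1)}\;R\;R_{(y_1)}\cdots R_{(y_{k'})}.
\]
A \emph{window} is an occurrence of a factor of length $L$ that begins with
$\tA$ and ends with $\tB$.

\begin{lemma}\label{l:window}
In a skeleton, every $\tA$ lies to the left of the centre of the middle copy of
$R$, and every $\tB$ to its right. The windows are in bijection with the moves
from the configuration, and replacing a window by $R$ gives the skeleton of the
configuration after the move.
\end{lemma}
\begin{proof}
Stack entries are at most $m$, so no $R^{(x)}$ contains $\tB$ and no $R_{(y)}$
contains $\tA$. This proves the first claim, and every window thus contains the
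centre. Since $L<S$, no window extends beyond the middle copy on both sides.

A window inside the middle copy leaves $\alpha\in\cA$ letters of that copy
before it and $\beta\in\cB$ after it. Its length is $S-\alpha-\beta$, which is
$L$ iff $\Delta=\alpha+\beta$. A window that begins in $R^{(x_j)}$ leaves
$\alpha\in\cA$ letters of that prefix before it, where $\alpha<x_j$, and
$\beta\in\cB$ letters of the middle copy after it. Its length is
$x_1+\dots+x_j-\alpha+S-\beta$, which is $L$ iff
$\Delta+x_1+\dots+x_j=\alpha+\beta$. The remaining case is symmetric. In each
case the pieces left over are $R^{(\alpha)}$ and $R_{(\beta)}$. \qed
\end{proof}

\begin{example}\label{e:small}
Let $\cA=\cB=\{1\}$ and $\Delta=2$. Then $S=7$, $L=5$ and
$R=\tO\tA\tO\tO\tO\tB\tO$. Every configuration has exactly one move, a start
move, so $C(t)=1/(1-t)$.
\end{example}

\subsection{Programming Additive Machines}\label{s:programming}

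From now on, $\cM$ is a deterministic Turing machine started on a blank tape.
It \emph{accepts}, \emph{rejects}, or \emph{diverges}. We first bring it into a
form in which every step makes the tape longer.

\begin{definition}[Doubling Machine]
A \emph{doubling machine} has a finite alphabet, finitely many states, each of
which \emph{faces} left or right, and a set of transitions
$(q,\gamma)\to(q',\gamma_1,\gamma_2)$. A configuration is a word $UqV$. The
transition applies if the letter next to $q$, on the side that $q$ faces, is
$\gamma$. It deletes that letter, and replaces $q$ by $q'\gamma_2\gamma_1$ if
$q'$ faces left, and by $\gamma_1\gamma_2q'$ if $q'$ faces right.
\end{definition}

\begin{lemma}\label{l:doubling}
From $\cM$ one can compute a doubling machine, with an initial configuration of
the form $\sharp\,q_0\,\square\,{\dashv}$, such that:
\begin{enumerate}
\item[(D1)] every transition has $\gamma_1\neq\gamma$;
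\item[(D2)] $q_0$ faces left, and $q_0$ and $\sharp$ occur in the transitions
  only as the source $(q_0,\sharp)$ of a single transition, whose target state
  faces right;
\item[(D3)] in every reachable configuration $UqV$, both $U$ and $V$ are
  nonempty;
\item[(D4)] if $\cM$ rejects or diverges, there is exactly one maximal
  computation, which is finite or infinite, respectively; if $\cM$ accepts,
  there are exactly two, both infinite.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $\cM$ so that, on acceptance, it chooses between two new states, each of
which moves right forever. The doubling machine keeps the tape between markers
$\vdash$ and $\dashv$, interspersed with a padding letter $\square$. Each state
$k$ of $\cM$ has copies $k^{\leftarrow}$ and $k^{\rightarrow}$, which scan the
first non-padding letter in the direction they face. Such a copy $q$ passes over
padding by $(q,\square)\to(q,\square,\square)$.

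An instruction that reads $\gamma$ in state $k$, writes $\gamma'$, and moves in
direction $d$ into state $k'$ becomes $(q,\gamma)\to((k')^{d},\gamma',\square)$,
for both copies $q$ of $k$. At the left marker, a blank is inserted by
$(k^{\leftarrow},{\vdash})\to(\tilde k,{\vdash},\mathrm{blank})$. Here
$\tilde k$ is a new state facing right, which turns back by
$(\tilde k,\gamma)\to(k^{\leftarrow},\gamma,\square)$ for all
$\gamma\neq\sharp$. The right marker is treated symmetrically. The first
transition is $(q_0,\sharp)\to(k_{\mathrm{in}}^{\rightarrow},{\vdash},\square)$,
where $k_{\mathrm{in}}$ is the initial state of $\cM$. This gives (D2)--(D4).

For (D1), take two versions of every letter other than $\sharp$, and treat them
alike when reading. Always write the first version, except that $\gamma_1$ is
written in the second version if it would otherwise equal $\gamma$. \qed
\end{proof}

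We now simulate the doubling machine. The stack entries are first designed as
\emph{vectors}, called \emph{symbols}, and are turned into numbers at the end.
Each symbol belongs to the left side, the right side, or both.

Let $\tau_0$ be a dummy transition that has no source and has the target
$(q_0,{\dashv},\square)$. For every transition $\tau$, including $\tau_0$, with
target $(q',\gamma_1,\gamma_2)$, introduce two \emph{cells} $\tau^1,\tau^2$.
They \emph{carry} the letters $\gamma_1,\gamma_2$, and belong to the side that
$q'$ does not face. One more cell $s_0$ carries $\sharp$ and belongs to the left
side. We work in the free abelian group whose basis consists of the states, the
cells, and two further elements $g$ and $u$. Besides the cells, there are three
kinds of symbols.
\begin{itemize}
\item The \emph{controls} are, for all states $q$ and all $\tau$ (including
  $\tau_0$) with target state $q'$,
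  \[
    \underbrace{q}_{\text{rank }0},\qquad
    \underbrace{q+g,\quad q'+\tau^2}_{\text{rank }1},\qquad
    \underbrace{q+2g,\quad c_\tau:=q'+\tau^2+\tau^1}_{\text{rank }2}.
  \]
  A control belongs to the side that its state faces.
\item The \emph{fillers} are $g$ and the vectors
  \[
    h_{\tau,s}=2g+q+s-c_\tau ,
  \]
  where $\tau\ne\tau_0$ has source $(q,\gamma)$, and $s$ is a cell that carries
  $\gamma$ and belongs to the side faced by $q$. By (D2), exactly one filler
  involves $q_0$ or $s_0$. We call it $h_0$, and it belongs to the left side
  only. All other fillers belong to both sides.
\item The \emph{boot symbols} are $u$, on the left side, and
  \[
    v_0=-2g-u,\qquad v_1=v_0-s_0,\qquad v_2=v_1-c_{\tau_0},
  \]
  on the right side.
\end{itemize}
Cells and fillers are \emph{tape symbols}. Tape symbols and controls are
\emph{ordinary}.

A \emph{formal move} pops $j\ge0$ symbols $x_1,\dots,x_j$ from one stack, top
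first, and then pushes a left symbol $\alpha$ and a right symbol $\beta$ on
their stacks, subject to
\begin{equation}\label{eq:formal}
  x_1+\dots+x_j+2(j-1)g=\alpha+\beta .
\end{equation}
The following are formal moves, where only the tops of the stacks are shown.
Skip, read and write moves are displayed for a control on the left stack. Their
mirror images, for a control on the right stack, are part of the list.
\[
\begin{array}{l@{\qquad}l}
\text{start} & {}\mid{}\ \to\ u\mid v_0\\[3pt]
\text{boot}  & {}\mid v_0\ \to\ s_0\mid v_1,\qquad
               {}\mid v_1\ \to\ c_{\tau_0}\mid v_2\\[3pt]
\text{skip}  & y\,q\mid{}\ \to\ (q+2g)\mid y
               \qquad\text{for a filler }y\neq h_0\\[3pt]
\text{read}  & s\,q\mid{}\ \to\ c_\tau\mid h_{\tau,s}
               \qquad\text{if $q'$ faces left}\\
             & s\,q\mid{}\ \to\ h_{\tau,s}\mid c_\tau
               \qquad\text{if $q'$ faces right}\\[3pt]
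\text{write} & (q+2g)\mid{}\ \to\ (q+g)\mid g,\qquad
               (q+g)\mid{}\ \to\ q\mid g\\
             & c_\tau\mid{}\ \to\ (q'+\tau^2)\mid\tau^1,\qquad
               (q'+\tau^2)\mid{}\ \to\ q'\mid\tau^2
\end{array}
\]
In a read move, $\tau$ is a transition from $q$ to $q'$ that reads the letter
carried by $s$.

A start move is possible at any time, and begins a new simulation on top of the
old stacks. We must show that these old stacks cannot interfere, and that
\eqref{eq:formal} has no unintended solutions. Call a configuration
\emph{regular} if it is empty or of the form
\[
  X\,u\,X'\mid Y'\,v_i\,Y ,
\]
where $X'$ and $Y'$ consist of ordinary symbols and together contain at most one
control, which is on top of its stack. Here $X$ and $Y$ are arbitrary words of
left and right symbols. The listed moves preserve regularity along any sequence
of them that begins with the empty configuration.

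\begin{lemma}\label{l:rigid}
Every formal move from a regular configuration is one of those listed.
\end{lemma}
\begin{proof}
We use three linear maps. Let $\deg$ be the sum of the coefficients of the
states. It is $1$ on controls and $0$ on tape symbols. Let $\psi$ be the sum of
the coefficients of $g$ and of the cells. It is $1$ on tape symbols, it gives the
rank of a control, and its values on $u,v_0,v_1,v_2$ are $0,-2,-3,-5$. Let $\rho$
be the projection onto the span of the cells. Then
\[
  \rho(s)=s,\qquad\rho(g)=0,\qquad\rho(h_{\tau,s})=s-\tau^1-\tau^2,
\]
with coefficient sums $1$, $0$ and $-1$. By (D1), $s\neq\tau^1$ in $h_{\tau,s}$.
So $\tau^1$ has coefficient $-1$ there, and it is the only cell with superscript
$1$ whose coefficient is negative. It follows that $\rho$ is injective on tape
symbols.

\smallskip\noindent\emph{Case 1: no boot symbol is popped.}
By the coefficient of $u$ in \eqref{eq:formal}, either both or neither of
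$\alpha,\beta$ are boot symbols. If both are, then $\psi(\alpha+\beta)\le-2$.
This forces $j=0$ and $\beta=v_0$, the start move.

So let $\alpha,\beta$ be ordinary. If no control is popped, then $\deg$ shows
that both are tape symbols, and $\psi$ gives $3j-2=2$, which is impossible. By
regularity, $x_1$ is therefore a control $c$, and $x_2,\dots,x_j$ are tape
symbols. By $\deg$, one of $\alpha,\beta$ is a control $c'$ and the other is a
tape symbol $y$. Which is which is determined by the side of $c'$. Applying
$\psi$ gives
\[
  \rank(c)+3(j-1)=\rank(c')+1 .
\]
This leaves two possibilities.

The first is $j=1$ and $c=c'+y$, with $\rank(c')\le1$.
\begin{itemize}
\item Let $c$ be $q+g$ or $q+2g$. Then $\rho(y)=-\rho(c')$ is $0$ or of the form
  $-\tau^2$. No tape symbol has the latter image, so $y=g$.
\item Let $c$ be $q'+\tau^2$ or $c_\tau$. Controls have no negative
  coefficients, and fillers have a positive coefficient at $g$. So $y$ is a cell
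  that occurs in $c$. If $c=c_\tau$ then $y=\tau^1$, because $q'+\tau^1$ is not
  a control.
\end{itemize}
These are the write moves.

The second is $j=2$ and $q+x+2g=c'+y$, where $c=q$ is a state, $x=x_2$, and
$\rank(c')=2$.
\begin{itemize}
\item Let $c'=\tilde q+2g$. Then $\rho(y)=\rho(x)$, so $y=x$ and $\tilde q=q$.
  Thus $x$ moves from one stack to the other. It belongs to both sides, and this
  is a skip move.
\item Let $c'=c_\tau$. Then $\rho(y)=\rho(x)-\tau^1-\tau^2$. By the coefficient
  sums, $x$ is a cell and $y$ is some $h_{\tilde\tau,s}$. The negative
  coefficient of $\tilde\tau^1$ gives $\tilde\tau=\tau$, and then $s=x$.
  Comparing states shows that $q$ is the source state of $\tau$. This is a read
  move.
\end{itemize}

\noindent\emph{Case 2: a boot symbol is popped.}
The coefficient of $u$ is $1$ in the left boot symbol, $-1$ in the right ones,
and $0$ in all other symbols. Hence exactly one boot symbol is popped, a boot
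symbol is pushed on the same side, and the symbol $o$ pushed on the opposite side
is ordinary. Let $o_1,\dots,o_k$ be the ordinary symbols popped, so that $j=k+1$.
Then \eqref{eq:formal} reads
\[
  (o_1+2g)+\dots+(o_k+2g)+\delta=o ,
\]
where $\delta$ is the popped boot symbol minus the pushed one. Note that
$\psi(o)\le2$.
\begin{itemize}
\item Let $\delta=0$. As $o\neq0$, we have $k\ge1$. By $\psi$, then, $k=1$ and
  $o_1$ is a state $q$. But $o=q+2g$ belongs only to the side of $q$, a
  contradiction.
\item Let $\delta=v_i-v_{i'}$ with $i<i'$. Then $\delta$ is $s_0$, $c_{\tau_0}$
  or their sum, and $\psi(\delta)$ is $1$, $2$ or $3$. So $k=0$ and $i'=i+1$,
  which is a boot move.
\item Let $\delta=v_i-v_{i'}$ with $i>i'$, and let $\chi$ be the sum of the
  coefficients of $s_0$ and $q_0$. It is nonnegative on all ordinary symbols,
  and zero on ordinary right symbols. Hence $\chi(o)=\chi(\delta)<0$, a
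  contradiction. \qed
\end{itemize}
\end{proof}

\begin{theorem}\label{t:additive}
From $\cM$ one can compute an additive machine with $\Delta\equiv1\pmod3$ such
that
\[
  C(t)=\frac1{1-G(t)},\qquad G(t)=\sum_{n\ge1}d_nt^n,
\]
where the coefficients are as follows. If $\cM$ diverges, then $d_n=1$ for all
$n$. Otherwise there is an $n_0$ such that $d_n=1$ for $n\le n_0$, while for
$n>n_0$ we have $d_n=0$ if $\cM$ rejects and $d_n=2$ if $\cM$ accepts.
\end{theorem}
\begin{proof}
Given a homomorphism $\lambda$ from our group to $\mathbb{Z}$, put
$\Delta=2\lambda(g)$, and let the \emph{code} of a symbol $x$ be
$\lambda(x)+\Delta$. Let $\cA$ and $\cB$ be the sets of codes of left and right
symbols. The equation required of a move of $(\cA,\cB,\Delta)$ is then exactly
the image of \eqref{eq:formal} under $\lambda$.

Let $\lambda_0$ send $g$ to $50$, every cell to $55$, and $u$ and every state to
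$-90$. It gives $\Delta=100$ and the following codes.
\[
\begin{array}{c|c|c|c|c|c|c|c|c|c|c|c}
\ q\ &\ q+g\ &\ q'+\tau^2\ &\ q+2g\ &\ c_\tau\ &\ h_{\tau,s}\ &\ g\ &
\ \text{cell}\ &\ u\ &\ v_0\ &\ v_1\ &\ v_2\ \\\hline
10&60&65&110&120&145&150&155&10&90&35&15
\end{array}
\]
In every listed move other than the start, the symbol pushed on the popped side
has a smaller code than the deepest popped symbol. For skip moves this is
$110<145,150$, and for read moves $120,145<155$. For write moves it is
$10<60<110$ and $10<65<120$, and for boot moves $15<35<90$.

We perturb $\lambda_0$ to remove accidental equalities. Let $Z$ be the finite set
of all nonzero vectors that are a difference of two symbols, or the difference of
the two sides of \eqref{eq:formal} for some symbols and some $j\le34$. Let $D$ be
an integer exceeding twice the absolute value of every coefficient in $Z$. Let
$\lambda_1$ send the basis elements, with $g$ first, to $2,2D,2D^2,\dots$. Then
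$\lambda_1$ has no zero in $Z$. For all large $K$, the map
$\lambda=K\lambda_0+\lambda_1$ therefore has no zero in $Z$, preserves the strict
inequalities above, and yields codes between $9K$ and $156K$. We search for such
a $K$ that is divisible by $3$. Then $\Delta=100K+4\equiv1\pmod3$.

Distinct symbols now have distinct codes. Every move of $(\cA,\cB,\Delta)$
satisfies $9Kj\le312K$, hence $j\le34$, so it is a formal move by the choice of
$Z$. Conversely, every listed move is a move of $(\cA,\cB,\Delta)$. By
Lemma~\ref{l:rigid}, the runs are exactly the sequences of listed moves from the
empty configuration.

A nonempty run begins with the start move, and this move is always available.
What can follow it does not depend on the stacks beneath the two symbols it
pushes. Cutting runs before each start move thus gives $C=1/(1-G)$, where $d_n$
counts the runs of length $n$ with exactly one start move.

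In such a run, the start move is followed by two boot moves and two write moves,
which lead to $u\,s_0\,q_0\mid\tau_0^2\,\tau_0^1\,v_2$. If we ignore fillers and
boot symbols, and read each cell as the letter it carries, this is the initial
configuration of the doubling machine. From then on, the state passes the
finitely many fillers in front of it, each by one skip move and two write moves.
By (D3) it meets a cell before it can meet a boot symbol or $h_0$, which lies
directly on $u$. It then has one read move for each applicable transition, and
two write moves complete that transition. There is no other choice, so the values
of $d_n$ follow from (D4). \qed
\end{proof}

\section{From an Additive Machine to One Rule}\label{s:rule}

Fix any additive machine, with $S$, $L$ and the types of positions as in
Section~\ref{s:windows}. Define the trees
\[
  e=\tree{},\qquad z=\tree{eee},\qquad a=\tree{z^See},\qquad b=\tree{eez^S}.
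\]
For $1\le i\le S$, let $F_i[y]$ be $\tree{yee}$, $\tree{eey}$ or $\tree{eye}$,
according as $i$ has type $\tA$, $\tB$ or $\tO$.

\begin{definition}[The Rule of an Additive Machine]\label{d:rule}
Let $p,\theta>0$ and $p'\ge0$ with $p+p'+\theta=1$. The rule of the machine is
$\ell\to\{p:r,\ p':r',\ \theta:e\}$, where
\[
  \ell=a\,z^{L-2}\,b,\qquad
  r=F_1[\ell]\cdots F_S[\ell],\qquad
  r'=\tree{(e\ell)^Se}.
\]
If $p'=0$, the outcome $r'$ is omitted. The $S$ displayed copies of $\ell$ in $r$
or in $r'$ are called \emph{holes}.
\end{definition}

The only purpose of $r'$ is to make rational probabilities possible.

\begin{lemma}\label{l:trees}
\begin{enumerate}
\item The word $\ell$ is unbordered.
\item In a concatenation of terminal trees, every occurrence of $\ell$ consists
  of $L$ consecutive components $a,z,\dots,z,b$.
\item If $y,y_1,\dots,y_S$ are nonempty terminal forests, then $F_i[y]$ and
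  $\tree{ey_1\cdots ey_Se}$ are terminal. The latter tree is none of $e,z,a,b$.
\item $F_i[y]=z$ iff $y=e$. Moreover, $F_i[y]=a$ iff $i$ has type $\tA$ and
  $y=z^S$, and $F_i[y]=b$ iff $i$ has type $\tB$ and $y=z^S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Three consecutive opening brackets mark a tree whose first child is not $e$. The
only such tree in $\ell$ is $a$, so this factor occurs only as a prefix. As
$\ell$ ends with a closing bracket, (1) follows. Item (2) follows from
Lemma~\ref{l:nest} and the uniqueness of components. For (3), an occurrence of
$\ell$ would consist of consecutive children, by Lemma~\ref{l:nest} and (2). None
of these is $e$, so the occurrence would lie within $y$ or some $y_i$. The
remaining claims follow by comparing lists of children. \qed
\end{proof}

\subsection{Evaluating the Left-Hand Side}

By Lemma~\ref{l:strategy}, we are free to choose a strategy. To \emph{evaluate}
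$\ell$, we proceed in \emph{rounds}. Each round rewrites one occurrence of
$\ell$, its \emph{head}, and the first head is the whole word. If the outcome is
$r$ or $r'$, the round goes on to evaluate the $S$ holes, recursively and from
left to right, each without regard to its context. The $S$ trees that result from
an outcome $r$ are called \emph{slots}, and the $i$-th of them has the type of
$i$. If the outcome was $r$ and the whole forest now contains $\ell$, that
occurrence is the next head. In all other cases the evaluation stops.

Let $T$ be the total number of steps of this evaluation, and $Y$ its result, which
is undefined if $T=\infty$.

\begin{lemma}\label{l:eval}
After $n+1$ completed rounds with outcome $r$, the forest consists of $S+n\Delta$
terminal slots, whose types spell the skeleton reached by a run of length $n$. It
contains at most one occurrence of $\ell$, and such an occurrence occupies a
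window. If the evaluation stops, then $Y$ is a nonempty terminal forest. Finally,
\[
  \Prob(Y=e)=\theta\qquad\text{and}\qquad\Prob(Y=z^S)=p\,\theta^S .
\]
\end{lemma}
\begin{proof}
By induction on the number of steps, the results of evaluated holes are nonempty
terminal forests, so slots are terminal. After the first round, their types spell
$R$. By Lemma~\ref{l:trees}, an occurrence of $\ell$ among the slots occupies a
window. All windows contain the centre and $\ell$ is unbordered, so there is at
most one occurrence. A further round with outcome $r$ replaces these $L$ slots by
$S$ new ones, which performs a move by Lemma~\ref{l:window}.

Suppose a round has outcome $e$ or $r'$. Its head becomes a single terminal tree
other than $a,b,z$. By Lemma~\ref{l:window}, no component to its left is $b$ and
no component to its right is $a$. The forest is therefore terminal.

If the first outcome is $r'$, then $Y$ is a single tree other than $e$. Suppose
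that the first outcome is $r$, and that $n+1$ rounds have outcome $r$ in all. Then
either $Y$ has $S+n\Delta$ components, or it has $(n+1)\Delta+1\ge2$ components,
one of which is not $z$. Hence $Y=e$ iff the first outcome is $e$. Likewise,
$Y=z^S$ iff the first outcome is $r$ and all its holes evaluate to $e$. \qed
\end{proof}

Number the holes of the successive rounds $1,2,\dots$, leaving out holes that
arise inside recursive evaluations. Each is evaluated with fresh randomness. We
may thus generate the evaluation from two independent sequences: independent
outcomes for the heads, and independent copies $(T_i,Y_i)$ of $(T,Y)$ for the
holes. It is convenient to let the rounds continue even if some $T_i$ is infinite,
treating the tree that contains this hole as a terminal tree other than $a,b,z$.
Let $H$ be the number of rounds and $J$ the number of holes in this process. Then
\begin{equation}\label{eq:rec}
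  T\quad\text{has the same distribution as}\quad H+\sum_{i=1}^{J}T_i .
\end{equation}
The event $J\ge i$ depends only on the outcomes for the heads and on the pairs
$(T_k,Y_k)$ with $k<i$. Put
\[
  N=2S+L-2=3S-\Delta-2,\qquad
  \omega=p^3\theta^N,\qquad
  M=S(1-\theta)\,C(\omega).
\]

\begin{lemma}\label{l:count}
$\E(H)=C(\omega)$ and $\E(J)=M$.
\end{lemma}
\begin{proof}
We have $H>n$ iff each of the first $n$ rounds has outcome $r$ and ends with an
occurrence of $\ell$. By Lemma~\ref{l:eval}, these occurrences determine a unique
run of length $n$.

Conversely, fix a run of length $n$. It specifies, by round and position, which
slots make up each of its $n$ windows. These are $nL$ different slots, since a
window is removed when it is rewritten. A window spells $\ell$ iff the holes of
its first and last slot evaluate to $z^S$, and its other $L-2$ holes evaluate to
$e$. The evaluation thus follows the given run with probability
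\[
  p^n\bigl((p\,\theta^S)^2\,\theta^{L-2}\bigr)^n=\omega^n .
\]
Hence $\Prob(H>n)=c_n\omega^n$, and summing over $n\ge0$ gives $\E(H)$. Given that
a round takes place, it has $S$ holes with probability $1-\theta$, and none
otherwise. This gives $\E(J)$. \qed
\end{proof}

\subsection{An Exact Termination Criterion}

The holes can be seen as the offspring of $\ell$, with mean $M$. They do not form
a Galton--Watson process, because the number of later holes depends on how the
earlier ones evaluate. The usual threshold holds nevertheless, and it governs all
start words.

\begin{theorem}\label{t:criterion}
Suppose that $p\le1/S$ and $C(\omega)<\infty$. The rule of
Definition~\ref{d:rule} has the following properties.
\begin{enumerate}
\item If $M<1$, it is SAST, and $\edh(w)=O(|w|)$.
\item If $M=1$, it is AST, but the expected number of steps from $\ell$ is
  infinite.
\item If $M>1$, rewriting from $\ell$ is infinite with positive probability.
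\end{enumerate}
\end{theorem}
\begin{proof}
We begin with the start word $\ell$. By Lemma~\ref{l:count}, $H$ and $J$ are
almost surely finite. For $0<s\le1$, with the convention $s^\infty=0$, define
\[
  f(s)=\E(1-s^T),\qquad
  M(s)=\E\Bigl(\sum_{i=1}^J\prod_{k<i}s^{T_k}\Bigr)\le M .
\]
Let $P=\prod_{i\le J}s^{T_i}$. Telescoping gives
\[
  1-P=\sum_{i\ge1}\Bigl(\mathbf{1}_{J\ge i}\prod_{k<i}s^{T_k}\Bigr)(1-s^{T_i}).
\]
The two factors of each summand are independent, so $\E(1-P)=M(s)f(s)$. Since
$1-P\le1-s^HP\le(1-P)+(1-s)H$, we obtain from \eqref{eq:rec} that
\begin{equation}\label{eq:laplace}
  M(s)f(s)\ \le\ f(s)\ \le\ M(s)f(s)+(1-s)\,C(\omega).
\end{equation}

Suppose that $T$ is almost surely finite. For $s<1$ we have $f(s)>0$, and so
$M(s)\le1$. Letting $s$ increase to $1$ gives $M\le1$, by monotone convergence.
Suppose instead that $f(1)=\Prob(T=\infty)>0$. Then \eqref{eq:laplace} gives
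$M(1)=1$. With positive probability, $J\ge2$ and $T_1=\infty$, so $M>M(1)=1$.
Thus $T$ is almost surely finite iff $M\le1$.

By the same independence, \eqref{eq:rec} gives $\E(T)=C(\omega)+M\,\E(T)$. As
$C(\omega)\ge1$, the expectation can be finite only if $M<1$. Conversely, if
$M<1$, then \eqref{eq:laplace} gives
\[
  \E\Bigl(\sum_{0\le k<T}s^k\Bigr)=\frac{f(s)}{1-s}\le\frac{C(\omega)}{1-M}
\]
for all $s<1$, and hence $\E(T)<\infty$.

It remains to treat an arbitrary start word $w$, not necessarily well bracketed,
when $M\le1$. We again proceed in rounds. Each round rewrites the leftmost
occurrence of $\ell$ and evaluates the holes of the outcome. It ends almost
surely, and it replaces the occurrence by one or $S$ terminal trees, which we call
\emph{new}.

Between rounds, the word is a concatenation of \emph{pieces}, each of which is an
original letter of $w$ or a new tree. Indeed, new trees are terminal, so by
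Lemma~\ref{l:nest} every occurrence of $\ell$ consists of whole pieces. Let $\Phi$
be the number of pieces that are original letters or new trees equal to $a$. An
occurrence of $\ell$ without original letters is a concatenation of new trees, the
first of which is $a$. So each round removes at least one piece counted by $\Phi$.
Given the past, the expected number of such pieces that it creates is at most
\[
  p\cdot S\cdot p\,\theta^S\le\frac1S\le\frac12 .
\]
Thus each round lowers $\Phi$ by at least $\frac12$ in expectation. Initially
$\Phi=|w|$, and always $\Phi\ge0$, so the expected number of rounds is at most
$2|w|$. In particular, rewriting ends almost surely. Given the past, a round takes
at most $1+S\,\E(T)$ steps in expectation. The expected total is therefore at most
$2|w|(1+S\,\E(T))$, which is $O(|w|)$ if $M<1$. Lemma~\ref{l:strategy} transfers
all these conclusions to every strategy. \qed
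\end{proof}

\begin{example}[Example~\ref{e:small} Continued]
Take $p'=0$ and $0<p\le\frac17$. Then $N=17$ and $M=7p/(1-\omega)$. The rule is
AST iff $7p+p^3(1-p)^{17}\le1$, and SAST iff this inequality is strict.
\end{example}

\section{Undecidability}\label{s:main}

We now choose the probabilities so that $M=1$ precisely when $\cM$ diverges.

\begin{theorem}\label{t:main}
From a deterministic Turing machine $\cM$ one can compute a single probabilistic
string rewrite rule over two letters, with an unbordered left-hand side $\ell$,
such that, for $\cM$ started on a blank tape:
\begin{enumerate}
\item if $\cM$ rejects, the rule is SAST, and $\edh(w)=O(|w|)$;
\item if $\cM$ diverges, the rule is AST but not PAST;
\item if $\cM$ accepts, the rule is not AST.
\end{enumerate}
The failures in (2) and (3) occur from the start word $\ell$, under every
strategy. The rule can be chosen to have two outcomes and algebraic probabilities,
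or to have three outcomes and rational probabilities.
\end{theorem}
\begin{proof}
Take the additive machine of Theorem~\ref{t:additive} and its rule from
Definition~\ref{d:rule}. Suppose that the probabilities satisfy $0<p\le1/S$ and
\begin{equation}\label{eq:critical}
  S(1-\theta)=1-\frac{\omega}{1-\omega},\qquad\text{where }\omega=p^3\theta^N.
\end{equation}
Since $d_n\le2$ and $0<\omega<\frac13$, we have $G(\omega)<1$. So
$C(\omega)=1/(1-G(\omega))$ is finite, and
\[
  M=\frac{1-\sum_{n\ge1}\omega^n}{1-\sum_{n\ge1}d_n\omega^n}.
\]
By Theorem~\ref{t:additive}, this is less than $1$ if $\cM$ rejects, equal to $1$
if $\cM$ diverges, and greater than $1$ if $\cM$ accepts. The three claims then
follow from Theorem~\ref{t:criterion}. We are left with solving
\eqref{eq:critical}, whose only data are the integers $S$ and $N$.

\smallskip\noindent\emph{Two outcomes.}
Let $p'=0$, so that $\theta=1-p$ and $\omega=p^3(1-p)^N$. Then \eqref{eq:critical}
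reads $Sp+\omega/(1-\omega)=1$. The left-hand side is $0$ at $p=0$ and exceeds $1$
at $p=1/S$. It is strictly increasing in between, because $\omega$ increases up to
$p=3/(N+3)\ge1/S$. We can thus take for $p$ the unique root in $[0,1/S]$ of the
integer polynomial
\[
  (Sp-1)\bigl(1-p^3(1-p)^N\bigr)+p^3(1-p)^N .
\]

\noindent\emph{Three outcomes.}
Since $\Delta\equiv1\pmod3$, the number $N=3S-\Delta-2$ is divisible by $3$.
Define the rational numbers
\[
  \xi=\frac1{8S},\qquad
  \theta=1-\frac1S\Bigl(1-\frac{\xi^3}{1-\xi^3}\Bigr),\qquad
  p=\xi\,\theta^{-N/3},\qquad
  p'=1-\theta-p .
\]
Then $\omega=\xi^3$, so \eqref{eq:critical} holds. From $\theta>1-1/S$ and $N/3<S$
we get $\theta^{-N/3}<(1-1/S)^{-S}\le4$. Hence $0<p<1/(2S)<1-\theta$, and $p'>0$.
\qed
\end{proof}

\begin{corollary}\label{c:main}
Consider single rules over two letters with an unbordered left-hand side, having
two outcomes with algebraic probabilities, or having three outcomes with rational
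probabilities. On each of these two classes:
\begin{enumerate}
\item AST is $\Pi^0_1$-hard, and PAST and SAST are $\Sigma^0_1$-hard;
\item no decidable set contains all SAST rules and only AST rules.
\end{enumerate}
\end{corollary}
\begin{proof}
If $\cM$ is modified to accept whenever it halts, then its rule is AST iff $\cM$
diverges. If it is modified to reject whenever it halts, then its rule is PAST,
equivalently SAST, iff $\cM$ halts. This proves (1). A set as in (2) would give a
decidable set of machines that contains all rejecting machines and no accepting
one. But these two sets of machines are recursively inseparable. \qed
\end{proof}

This limits what termination tools can achieve on either class. The AST rules are
not recursively enumerable, so every sound method with finite, checkable
certificates misses some of them. The same holds for methods that disprove PAST.
Finally, a system is SAST iff its rules are oriented by a collapsible
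probabilistic monotone algebra~\cite{ADY}. The existence of such an algebra is
therefore undecidable for one string rule.

\section{Conclusion}

One string rule and one biased coin suffice to make AST, PAST and SAST
undecidable, even though the choice of redexes is irrelevant. The rule never
simulates a machine reliably. It is enough that arbitrarily long simulations have
positive probability, and that they tip a branching process which would otherwise
be exactly critical.

Three questions are not settled here. With two outcomes our proof uses an
algebraic bias, and we do not know whether a rational bias, or even a fair coin,
is enough. We have shown hardness only for the first level of the arithmetical
hierarchy, so the exact degrees remain open. Finally, our construction depends on
a right-hand side that contains the left-hand side, and so it does not decide the
classical problem with a single outcome.

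\end{document}
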